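# Cross-layer coupling cannot accelerate consensus in undirected networks with a repeated interaction pattern and two time delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether cross-layer interactions can improve a delayed multilayer consensus network. The graph is undirected and connected, all edges carry the same interaction matrix with unit diagonal, and there is one constant intra-layer delay and one constant cross-layer delay. For every number of layers, all real cross-layer weights and all values of the delays, we prove that the network converges no faster than its uncoupled layers. In particular, the single-layer delay bound $\pi/(2\lambda_{\max})$ is always necessary for consensus. If the cross-layer delay is positive, coupling strictly increases the spectral abscissa unless the cross-layer matrix is nilpotent. The comparison can fail on directed graphs and for edge-dependent patterns. When cross-layer delays may depend on the pair of layers, it still holds for two layers, whereas three layers with suitable weights and cross-layer delays tolerate every intra-layer delay.

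## I. Introduction

In a multilayer network, each agent carries several state variables, one for each layer. Neighboring agents interact through *intra-layer* terms, which involve a single layer, and through *cross-layer* terms, which feed a disagreement in one layer into the update of another. Matrix-weighted consensus [1] is the standard linear model of this situation. With $d$ layers, an interaction matrix has $d(d-1)$ cross-layer weights, and it is natural to try to use them against the effects of time delay.

A single undirected layer reaches a consensus exactly when its delay is below $\pi/(2\lambda_{\max})$, where $\lambda_{\max}$ is the largest Laplacian eigenvalue [2]. Vu *et al.* [3] introduced a multilayer model with a repeated interaction pattern, an intra-layer delay $\tau_1$ and a cross-layer delay $\tau_2$. They gave conditions under which consensus survives weak cross-layer coupling.

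There are reasons to hope that coupling can also be beneficial. A second delayed term can improve a scalar system [4], and heterogeneous gains can enlarge the delay margin of a flock [5]. Characteristic equations of the same type have been studied for pairs and rings of neurons [6], [7] and for networks of delay oscillators [8], mainly by locating stability boundaries. Those boundaries are intricate even for real coefficients [9]. The closest impossibility result that we know concerns networks of maps, where an additional delay that is much longer than all the others cannot stabilize an unstable mode [10].

This paper shows that, in the model of [3], cross-layer coupling is never beneficial. No restriction is placed on the size, sign or symmetry of the cross-layer weights, or on the ratio of the delays. A single cross-layer eigenvalue can improve its own mode. However, we prove that for $\tau_2>0$ all such eigenvalues lie on one side of a line through the origin, while the eigenvalues sum to zero. First, the range $\tau_2\ge\tau_1/2$ is treated by a classical phase inequality, which also covers directed graphs. Second, we treat $\tau_2<\tau_1/2$. This is the main part of the proof, and here the statement can fail for directed graphs. Finally, we show that none of the structural assumptions can simply be dropped, and that pair-dependent delays first help with three layers.

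Section II states the model and the problem. Section III proves the comparison theorem. Section IV considers two- and three-layer networks outside the basic assumptions, and Section V concludes.

## II. Problem formulation

Consider $n\ge2$ agents with states $\mathbf x_i\in\mathbb R^d$, $d\ge2$, on a graph $\mathcal G$ with Laplacian $\mathbf L$. We use the two assumptions of [3].

**Assumption 1.** $\mathcal G$ is a connected undirected graph.

**Assumption 2.** Every edge carries the same real matrix $\mathbf A=\mathbf I_d+\mathbf C$, where the cross-layer matrix $\mathbf C=[c_{pq}]$ has zero diagonal.

For constant delays $\tau_1,\tau_2\ge0$, the network is
$$
\dot{\mathbf x}(t)=-(\mathbf L\otimes\mathbf I_d)\mathbf x(t-\tau_1)-(\mathbf L\otimes\mathbf C)\mathbf x(t-\tau_2). \tag{1}
$$
Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n=\lambda_{\max}$ be the eigenvalues of $\mathbf L$, and let $\mu_1,\dots,\mu_d$ be those of $\mathbf C$. After both matrices are triangularized, the characteristic function of the disagreement dynamics is the product of the functions $F_{\lambda_i,\mu_k}$, $i\ge2$, where
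$$
F_{\lambda,\mu}(s)=s+\lambda e^{-\tau_1s}+\lambda\mu e^{-\tau_2s}.
$$
Each factor has finitely many zeros in any right half-plane. Let $\sigma(\lambda,\mu)$ be the largest real part of a zero, and define the spectral abscissa
$$
\Sigma(\mathbf C)=\max_{i\ge2}\max_k\sigma(\lambda_i,\mu_k).
$$
The network reaches a consensus from all initial data if and only if $\Sigma(\mathbf C)<0$ [3, Lemma 1]. Its exponential convergence rate is then $-\Sigma(\mathbf C)$. The choice $\mathbf C=\mathbf 0$ gives $d$ uncoupled layers.

**Problem 1.** Under Assumptions 1 and 2, can $d$, $\mathbf C$ and $\tau_2$ be chosen so that $\Sigma(\mathbf C)<\Sigma(\mathbf 0)$? In particular, can coupled layers reach a consensus when the uncoupled layers do not?

Throughout, $\jmath$ is the imaginary unit, $\mathbb C_+=\{z:\operatorname{Re}z>0\}$, and $\operatorname{Arg}$ is the principal argument.

## III. Consensus conditions

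For $\lambda\ne0$, the nonzero cross-layer eigenvalues that do no harm form the set
$$
\mathcal S(\lambda)=\{\mu\in\mathbb C\setminus\{0\}:\ \sigma(\lambda,\mu)\le\sigma(\lambda,0)\}.
$$
We call a set *one-sided* if it is contained in $\{\mu:\operatorname{Re}(\bar\kappa\mu)>0\}$ for some $\kappa\in\mathbb C$. The aim is to show that $\mathcal S(\lambda)$ is one-sided whenever $\lambda>0$ and $\tau_2>0$.

### A. Network without cross-layer interactions

We recall some facts about the principal branch $W_0$ of the Lambert function [11], [12]. For every complex $\ell\neq0$, the number $W_0(-\ell)$ is a rightmost zero of $z+\ell e^{-z}$. It lies in $[-1,0)$ if $0<\ell\le1/e$, and its imaginary part lies in $(0,\pi)$ if $\ell>1/e$. A zero $x+\jmath y$ with $0<y<\pi$ and $x>-y\cot y$ equals $W_0(-\ell)$.

For $\lambda,\tau_1>0$, it is also known [2], [11] that
$$
\sigma(\lambda,0)\ge-1/\tau_1,\qquad \sigma(\lambda,0)<0\iff\lambda\tau_1<\pi/2. \tag{2}
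$$

### B. Network with a long cross-layer delay

The next lemma uses the phase inequality behind the theory of convex directions of Rantzer [13] and Kharitonov and Zhabko [14]. We include a proof that allows zeros on the boundary line.

**Lemma 1.** *If $\lambda\in\mathbb C\setminus\{0\}$, $\tau_2>0$ and $\tau_2\ge\tau_1/2$, then $\mathcal S(\lambda)$ is one-sided.*

*Proof.* Fix a rightmost zero $s_0$ of $F_{\lambda,0}$ and put $\kappa=F'_{\lambda,0}(s_0)e^{\tau_2s_0}/\lambda$. Let $\mu\in\mathcal S(\lambda)$ and $P(z)=F_{\lambda,\mu}(s_0+z)$. Then $P$ has no zero in $\mathbb C_+$, and
$$
P(0)=\lambda\mu e^{-\tau_2s_0}\ne0,\qquad P'(0)/P(0)=\kappa/\mu-\tau_2 .
$$
Consider $Q(z)=e^{-2\tau_2z}\,\overline{P(-\bar z)}/P(z)$. It has modulus one on the imaginary axis, so its singularities there are removable.

Since $2\tau_2\ge\max(\tau_1,\tau_2)$, the numerator of $Q$ is $-ze^{-2\tau_2z}+O(1)$ on the closed right half-plane. The denominator is $z+O(1)$. Thus $Q$ is bounded there and tends to zero along the positive real axis. The Phragmén–Lindelöf principle gives $|Q|<1$ in $\mathbb C_+$. By Hopf's boundary lemma,
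$$
0>\frac{d}{dx}\log|Q(x)|\Big|_{x=0}=-2\tau_2-2\operatorname{Re}\frac{P'(0)}{P(0)}=-2\operatorname{Re}\frac{\kappa}{\mu}.
$$
Hence $\operatorname{Re}(\bar\kappa\mu)>0$. ∎

### C. Network with a short cross-layer delay

In this subsection, $\lambda>0$ and $\theta=\tau_2/\tau_1\in(0,\tfrac12)$. Write $W_0(-\lambda\tau_1)=a+\jmath\omega_0$ with $0\le\omega_0<\pi$, and set
$$
b=\lambda\tau_1e^{-a},\qquad f(z)=z+a+be^{-z},\qquad g(z)=e^{\theta z}f(z).
$$
The substitution $s=(a+z)/\tau_1$ turns $F_{\lambda,\mu}(s)=0$ into
$$
g(z)=w,\qquad w=-\lambda\tau_1e^{-\theta a}\mu. \tag{3}
$$
Therefore, $\sigma(\lambda,\mu)>\sigma(\lambda,0)$ if and only if $w\in g(\mathbb C_+)$.

The function $f$ has no zero in $\mathbb C_+$ and vanishes at $\jmath\omega_0$. Thus $a=-b\cos\omega_0$ and $b\sin\omega_0=\omega_0$, with $0<b\le1$ if $\omega_0=0$. It follows that
$$
f(\jmath\omega)=b(\cos\omega-\cos\omega_0)+\jmath(\omega-b\sin\omega), \tag{4}
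$$
$$
b\sin u>u\ \text{ for } 0<u<\omega_0,\qquad b\sin u<u\ \text{ for }\omega_0<u\le2\pi. \tag{5}
$$
If $\omega_0>0$, the zero $\jmath\omega_0$ is simple, since $f'(\jmath\omega_0)=1+a+\jmath\omega_0$. In that case we define the odd function
$$
\psi(u)=-\operatorname{Arg}f(\jmath u)\in(-\tfrac\pi2,\tfrac\pi2),\qquad |u|<\omega_0 .
$$

**Lemma 2.** *If $\omega_0>0$, then $\frac13<\psi'(u)<\frac12$ for $|u|<\omega_0$.*

*Proof.* It suffices to take $0\le u<\omega_0$. Put
$$
N(u)=|f(\jmath u)|^2=a^2+b^2+u^2+2ab\cos u-2bu\sin u .
$$
From $\psi'=-\operatorname{Re}(f'/f)(\jmath u)$ and $b^2-a^2=\omega_0^2$, we obtain
$$
(1-2\psi')N=2(a+b\cos u)+u^2-\omega_0^2=2\int_u^{\omega_0}(b\sin v-v)\,dv=:M(u).
$$
By (5), $M>0$, which proves the upper bound.

The lower bound is equivalent to $N-3M>0$. This function vanishes at $\omega_0$, and
$$
(N-3M)'=2b\sin u\,[\chi(\omega_0)-\chi(u)],\qquad \chi(u)=\frac{2u}{b\sin u}+u\cot u .
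$$
It is therefore enough to show that $\chi'<0$ on $(0,\omega_0)$. Since $1/b<\sin u/u$ and $\sin u-u\cos u>0$,
$$
\sin^2u\;\chi'(u)=\frac2b(\sin u-u\cos u)+\sin u\cos u-u<-\frac{D(2u)}{4u},
$$
where $D(v)=v^2+v\sin v-4(1-\cos v)$. Now $D(0)=0$ and
$$
D'(v)=(2+\cos v)\Big(v-\frac{3\sin v}{2+\cos v}\Big).
$$
The last factor vanishes at $0$ and has derivative $(1-\cos v)^2/(2+\cos v)^2$, so it is positive for $v>0$. (This is the Cusa–Huygens inequality.) Hence $D(2u)>0$. ∎

For $\omega_0>0$, Lemma 2 gives $\psi_0:=\psi(\omega_0^-)\in(\omega_0/3,\omega_0/2)$. We distinguish two cases:

- **Case I:** $\omega_0=0$, or $\omega_0>0$ and $\theta\omega_0\le\psi_0$.
- **Case II:** $\omega_0>0$ and $\theta\omega_0>\psi_0$.

Choose the branch of $\log f$ on $\mathbb C_+$ that is real on the positive axis. It continues analytically across the imaginary axis away from $\pm\jmath\omega_0$. Put
$$
\Phi(z)=\arg g(z)=\arg f(z)+\theta\operatorname{Im}z,\qquad J_m=(2\pi m-\omega_0,\,2\pi m+\omega_0),\quad m\ge1 .
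$$
This branch has three properties.

**(P1)** For $0\le\omega<\omega_0$, we have $\Phi(\jmath\omega)=\theta\omega-\psi(\omega)\in(-\frac\pi2,\frac\pi2)$.

**(P2)** For $\omega>\omega_0$, $\arg f(\jmath\omega)$ lies in $(-\frac\pi2,\frac\pi2)$ on the intervals $J_m$ and in $[\frac\pi2,\pi)$ outside them.

Indeed, (4) and (5) give $\operatorname{Re}f>0$ on the $J_m$ and $\operatorname{Re}f\le0<\operatorname{Im}f$ outside them. So it suffices to check that the branch is principal just above $\jmath\omega_0$. If $\omega_0>0$, passing the simple zero on its right adds $\pi$, which gives $\arg f(\jmath\omega_0^+)=\pi-\psi_0$. If $\omega_0=0$, then $\operatorname{Im}f>0$ throughout the open first quadrant.

**(P3)** If $T>\max(0,b\sin T)$, then $\Phi(x+\jmath T)>\theta T$ for all $x\ge0$.

This holds because $\operatorname{Im}f>0$ on the ray and $\arg f\to0$ as $x\to\infty$.

The next lemma controls the phase at low frequencies.

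**Lemma 3.** *Let $\omega_0>0$. In Case I, $\Phi(\jmath\omega)<0$ on $(0,\omega_0)$ and $g'(0)<0$. In Case II, with $T=\pi/\theta$, we have $\Phi(\jmath\omega)>\pi$ on $(\omega_0,T]$ and $T>b\sin T$.*

*Proof.* If $\theta\le\frac13$, we are in Case I. The claims then follow from Lemma 2, (P1) and $g'(0)=g(0)(\theta-\psi'(0))$.

Let $\frac13<\theta<\frac12$ and $T=\pi/\theta$. Define
$$
h(\omega)=\operatorname{Im}g(\jmath\omega)=a\sin\theta\omega+\omega\cos\theta\omega-b\sin((1-\theta)\omega),
$$
and $U=h'\sin\theta\omega-\theta h\cos\theta\omega$. Then $U(0)=0$, and on $(0,T)$,
$$
\Big(\frac{h}{\sin\theta\omega}\Big)'=\frac{U}{\sin^2\theta\omega},\qquad
U'=\sin^2\theta\omega\Big[b(1-2\theta)\frac{\sin((1-\theta)\omega)}{\sin\theta\omega}-2\theta\Big].
$$
The ratio of sines decreases strictly on $(0,\frac{\pi}{1-\theta})$, because $v\cot v$ decreases on $(0,\pi)$. It is nonpositive on $[\frac\pi{1-\theta},T)$, because $(1-\theta)T<2\pi$. Thus $U$ increases strictly on a possibly empty initial interval and then decreases strictly up to $T$.

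Also, $h(\omega_0)=0$, and (P1) gives $h'(\omega_0)=|f'(\jmath\omega_0)|\sin(\psi_0-\theta\omega_0)$. So $U(\omega_0)$ has the sign of $\psi_0-\theta\omega_0$.

In Case I, it follows that $U>0$ on $(0,\omega_0)$. Then $h/\sin\theta\omega$ increases strictly on this interval from $g'(0)/\theta$ to $0$. Together with (P1), this proves both claims.

In Case II, $U<0$ on $[\omega_0,T]$. Hence $h<0$ on $(\omega_0,T)$, and
$$
b\sin T-T=h(T)=U(T)/\theta<0 .
$$
The phase starts at $\Phi(\jmath\omega_0^+)=\pi+\theta\omega_0-\psi_0\in(\pi,2\pi)$, and it cannot leave $(\pi,2\pi)$ while $h<0$. ∎

On the intervals $J_m$, the curve $g(\jmath\omega)$ may turn back into the right half-plane. The following lemma shows that it then meets each ray of the first quadrant at decreasing distances from the origin.

**Lemma 4.** *Let $\omega_0>0$, $m\ge1$, $\phi\in[0,\frac\pi2]$ and $Z=\{\omega\in J_m:\Phi(\jmath\omega)=\phi\}$. Then $|g(\jmath\omega)|$ is strictly decreasing on $Z$. At a point of $Z$ where $\frac{d}{d\omega}\Phi(\jmath\omega)=0$, we have $\frac{d}{d\omega}|g(\jmath\omega)|<0$.*

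*Proof.* Assume that $Z$ is nonempty, and write $\omega=2\pi m+u$ and $\psi=\psi(u)$. By Lemma 2, $\psi<u/3$ for $u<0$, and $\psi\le u/2<u/3+\pi/6$ for $u\ge0$. Hence
$$
\tfrac\pi2+\psi<\tfrac\omega3\qquad\text{on }J_m. \tag{6}
$$
Multiplying $f(\jmath\omega)=f(\jmath u)+2\pi m\jmath$ by $e^{\jmath\psi}$ and taking imaginary parts gives
$$
|g(\jmath\omega)|\,\sin\big(\arg f(\jmath\omega)+\psi\big)=2\pi m\cos\psi. \tag{7}
$$
With (P2), this shows that $\arg f(\jmath\omega)+\psi\in(0,\pi)$.

Put $\delta(\omega)=\frac\pi2-\phi+\theta\omega\ge\theta\omega$. On $Z$ we have $\arg f(\jmath\omega)=\frac\pi2-\delta$, so
$$
Z\subset I:=\{\omega\in J_m:\ \delta<\tfrac\pi2+\psi\}.
$$
By (6), this forces $\theta<\frac13$. Since $\psi'>\frac13>\delta'$, the set $I$ is an interval.

Define $V=\cos(\delta-\psi)/\cos\psi$ on $I$. By (7), $V$ agrees with $2\pi m/|g(\jmath\omega)|$ on $Z$. Their derivatives also agree at the points of $Z$ where the phase is stationary. It remains to prove that $V'>0$ on $I$. We have
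$$
\cos^2\psi\;V'=\psi'\sin\delta-\theta\cos\psi\,\sin(\delta-\psi).
$$
Since $0<\delta<\frac\pi2+\psi<\pi$ and $\sin v/v$ decreases on $(0,\pi)$, inequality (6) yields
$$
\sin\delta>\frac{\delta\cos\psi}{\pi/2+\psi}>3\theta\cos\psi .
$$
By Lemma 2, $\psi'\sin\delta>\theta\cos\psi$, and so $V'>0$. ∎

**Lemma 5.** *The image $g(\mathbb C_+)$ contains every $w\ne0$ with $\operatorname{Re}w\ge0$ in Case I, and every $w\ne0$ with $\operatorname{Re}w\le0$ in Case II. Consequently, $\mathcal S(\lambda)$ is one-sided.*

*Proof.* The last statement follows from the first by (3). By conjugation symmetry, we may take $w=Re^{\jmath\phi}$ with $R>0$, where $\phi\in[0,\frac\pi2]$ in Case I and $\phi\in[\frac\pi2,\pi]$ in Case II. Suppose that
$$
\zeta(z)=\log|g(z)|-\log R+\jmath(\Phi(z)-\phi)
$$
has no zero in $\mathbb C_+$. In Case I, let $T$ be an odd multiple of $\pi$ with $\theta T>\frac\pi2$. In Case II, let $T=\pi/\theta$.

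On the half-strip $\operatorname{Re}z>0$, $0\le\operatorname{Im}z\le T$, let $\Theta$ be the continuous argument of $\zeta$ that tends to $0$ at infinity. It extends continuously to those points of the left edge where $\zeta$ is finite and nonzero. By (P3) and Lemma 3, $\operatorname{Im}\zeta>0$ on the top edge, so
$$
\Theta(\jmath T)\in(0,\pi). \tag{8}
$$
We obtain a contradiction by following $\Theta$ along the bottom edge and up the left edge.

*Step 1: up to $\jmath\omega_0$.* If $\phi>0$, then $\operatorname{Im}\zeta<0$ on the bottom edge, so $\Theta\in(-\pi,0)$ there.

If $\phi=0$, then $\zeta$ is real and zero-free on $(0,\infty)$, hence positive. This is impossible when $\omega_0=0$, since $g(0)=0$. When $\omega_0>0$, the inequality $g'(0)<0$ gives $\zeta(0)>0$ and $\Theta(0)=0$.

For $0<\omega<\omega_0$, we have $\operatorname{Im}\zeta(\jmath\omega)<0$, by Lemma 3 in Case I and by (P1) in Case II. Thus there are always boundary points arbitrarily close to $\jmath\omega_0$ with $\Theta\in(-\pi,0)$.

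*Step 2: around $\jmath\omega_0$.* Near this zero of $g$ we have $\operatorname{Re}\zeta<0$, so $\Theta\in(-\frac{3\pi}2,-\frac\pi2)$ there. Just above $\jmath\omega_0$ we have $\operatorname{Im}\zeta>0$, by (P2) in Case I and by Lemma 3 in Case II. Hence $\Theta\in(-2\pi,-\pi)$ at these points.

In Case II, $\operatorname{Im}\zeta$ remains positive up to $\jmath T$, which contradicts (8).

*Step 3: across the intervals $J_m$ in Case I.* For $\omega>\omega_0$ outside these intervals, (P2) gives $\operatorname{Im}\zeta>0$. So $\Theta\in(2\pi\nu,2\pi\nu+\pi)$ for a locally constant integer $\nu$, and initially $\nu=-1$. We claim that crossing an interval $J_m$ cannot increase $\nu$.

Subtract a multiple of $2\pi$ so that $\Theta\in(0,\pi)$ at the left endpoint of $J_m$. We must show that $\Theta<2\pi$ at the right endpoint. By Lemma 4, the real values taken by $\zeta(\jmath\omega)$ on $J_m$ occur in strictly decreasing order.

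If $\zeta$ has no zero on this segment, then $\Theta$ could reach $2\pi$ only after passing through $\pi$. A negative value of $\zeta$ would then precede a positive one, which is impossible.

Otherwise, $\zeta$ has exactly one zero $\jmath\omega_*$ on the segment. By the second part of Lemma 4,
$$
\xi:=\tfrac{d}{d\omega}\zeta(\jmath\omega)\big|_{\omega=\omega_*}\notin[0,\infty).
$$
In particular, the zero is simple. Before $\omega_*$, $\zeta$ takes no negative value, so $\Theta\in(-\pi,\pi)$. The limit of $\Theta$ at $\omega_*^-$ is an argument of $-\xi$, so it also lies in $(-\pi,\pi)$. Passing the zero on its right adds $\pi$, which gives a value below $2\pi$. After $\omega_*$, $\zeta$ takes no positive value, so $\Theta$ cannot reach $2\pi$.

This proves the claim. Hence $\Theta(\jmath T)<-\pi$, which contradicts (8). ∎

### D. Network with arbitrary delays

We can now answer Problem 1.

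**Theorem 1.** *Under Assumptions 1 and 2, for all $\tau_1,\tau_2\ge0$,*
$$
\max_k\sigma(\lambda_i,\mu_k)\ge\sigma(\lambda_i,0)\quad(i=2,\dots,n),\qquad\text{and hence}\qquad \Sigma(\mathbf C)\ge\Sigma(\mathbf 0). \tag{9}
$$
*If $\mathbf C$ is nilpotent, all these inequalities are equalities. If $\mathbf C$ is not nilpotent and $\tau_2>0$, they are all strict.*

*The same conclusions hold on weighted directed graphs for which zero is a simple Laplacian eigenvalue, provided that $\tau_2>0$ and $\tau_2\ge\tau_1/2$.*

*Proof.* If $\mathbf C$ is nilpotent, all $\mu_k$ vanish. Otherwise, its nonzero eigenvalues form a nonempty list whose sum is $\operatorname{tr}\mathbf C=0$. Such a list cannot lie in a one-sided set.

For $\tau_2>0$, each $\mathcal S(\lambda_i)$ is one-sided by Lemma 1 or Lemma 5. Thus $\sigma(\lambda_i,\mu_k)>\sigma(\lambda_i,0)$ for some $k$. Lemma 1 allows complex $\lambda_i$, which gives the statement for directed graphs.

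For $\tau_2=0$, fix $i$ and take positive cross-layer delays tending to zero. Along a subsequence, one fixed $\mu_k$ gives zeros with real part at least $\sigma(\lambda_i,0)$. The characteristic equation shows that these zeros are bounded. Any limit point is a zero for $\tau_2=0$, which proves (9). ∎

Combining Theorem 1 with (2) gives a consensus condition that does not involve the pattern.

**Corollary 1.** *Let Assumptions 1 and 2 hold. If (1) reaches a consensus for some $\mathbf C$ and some $\tau_2\ge0$, then*
$$
\tau_1<\frac{\pi}{2\lambda_{\max}},
$$
*and for $\tau_1>0$ its rate is at most $1/\tau_1$. Conversely, for every $\tau_1$ below this bound, $\mathbf C=\mathbf 0$ gives a consensus at the best rate available to any pattern and any $\tau_2$.*

**Remark 1.** Strictness can fail at $\tau_2=0$. On a complete graph, all nonzero Laplacian eigenvalues equal $n$. A two-layer pattern with $\mu_{1,2}=\pm2\pi\jmath/(n\tau_1)$ then only translates the characteristic roots vertically.

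**Remark 2.** After a shift of $s$, the proof also applies to
$$
\dot y_p(t)=-\gamma y_p(t)-\lambda y_p(t-\tau_1)+\sum_{q\ne p}c_{pq}y_q(t-\tau_2),\qquad\gamma\in\mathbb R,\ \lambda>0.
$$
Thus identical unstable linear units with delayed negative self-feedback cannot be stabilized by any such coupling. This covers units of the type in [6], [7] on an arbitrary network.

The sign of $\lambda$ matters, so the zero trace alone does not explain Theorem 1. For example, $s+1-e^{-s}$ vanishes at $0$. However, both functions $s+1-e^{-s}\pm\jmath\pi$ are vertical translates of the stable function $z+1+e^{-z}$.

## IV. Two- and three-layer networks and examples

In this section, the structural assumptions are relaxed one at a time.

### A. Pair-dependent cross-layer delays

Suppose that each entry $c_{pq}$ acts with its own constant delay $\tau^{pq}\ge0$. The characteristic matrix of the $i$-th mode is then
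$$
(s+\lambda_ie^{-\tau_1s})\mathbf I_d+\lambda_i\big[c_{pq}e^{-\tau^{pq}s}\big]. \tag{10}
$$

**Corollary 2.** *Under Assumptions 1 and 2 with $d=2$, the spectral abscissa is at least $\Sigma(\mathbf 0)$ for all $\tau^{12},\tau^{21}\ge0$.*

*Proof.* The determinant of (10) equals that of the model with the common delay $\tau_2=(\tau^{12}+\tau^{21})/2$. Apply Theorem 1. ∎

With three layers, the limitation disappears. The construction uses the familiar fact that a short delay can imitate derivative action, as in [15].

**Theorem 2.** *Let Assumption 1 hold, and consider*
$$
\mathbf C=K\begin{bmatrix}0&2&1\\-1&0&0\\1&-\varepsilon&0\end{bmatrix},\qquad \tau^{31}=\frac{2\varepsilon}{K\lambda_2},
$$
*with all other cross-layer delays equal to zero. There are $\varepsilon,K_0>0$, depending only on the graph, such that for each $K>K_0$ the network reaches a consensus for every $\tau_1\ge0$. For fixed $\tau_1$, its rate tends to infinity as $K\to\infty$.*

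*Proof.* Put $s=K\lambda_iz$ and $\beta_i=2\lambda_i/\lambda_2\ge2$. Dividing (10) by $K\lambda_i$ gives $\boldsymbol\Delta_i(z)+K^{-1}e^{-\tau_1s}\mathbf I_3$, where
$$
\boldsymbol\Delta_i(z)=\begin{bmatrix}z&2&1\\-1&z&0\\e^{-\beta_i\varepsilon z}&-\varepsilon&z\end{bmatrix},\qquad
\det\boldsymbol\Delta_i(z)=z^3+(2-e^{-\beta_i\varepsilon z})z+\varepsilon .
$$
A zero of the determinant with $\operatorname{Re}z\ge0$ satisfies $|z|^3\le3|z|+\varepsilon$. As $\varepsilon\downarrow0$, such zeros can therefore accumulate only at the simple zeros $0,\pm\jmath$ of $z^3+z$. At these points, the implicit function theorem gives
$$
\frac{dz}{d\varepsilon}\Big|_{\varepsilon=0}=-\frac{1+\beta_iz^2}{1+3z^2}.
$$
This equals $-1$ at $0$ and $(1-\beta_i)/2<0$ at $\pm\jmath$. So we can fix $\varepsilon>0$ such that no $\det\boldsymbol\Delta_i$ vanishes for $\operatorname{Re}z\ge0$.

Each determinant has finitely many zeros in any right half-plane, and $\boldsymbol\Delta_i(z)^{-1}\to0$ at infinity there. Hence there are $\eta,K_0>0$ such that $\|\boldsymbol\Delta_i(z)^{-1}\|\le K_0$ for all $i\ge2$ and $\operatorname{Re}z\ge-\eta$.

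Let $r\ge0$. If $K>K_0e^{r\tau_1}$ and $K\lambda_2\eta\ge r$, a Neumann series shows that (10) is invertible for $\operatorname{Re}s\ge-r$. The choice $r=0$ proves the first claim, and arbitrary $r$ proves the second. ∎

### B. Directed graphs

Next, we return to a common cross-layer delay and take the two-layer pattern $\mathbf C_\varepsilon=\begin{bmatrix}0&\varepsilon\\ \varepsilon&0\end{bmatrix}$.

**Theorem 3.**

*(i) On the directed cycle with three agents, there are $\tau_1,\tau_2,\varepsilon>0$ such that $\Sigma(\mathbf C_\varepsilon)<0<\Sigma(\mathbf 0)$.*

*(ii) For every ratio $\tau_2/\tau_1\in(\frac25,\frac12)$, there are a weighted directed graph with three agents and an $\varepsilon>0$ such that $0<\Sigma(\mathbf C_\varepsilon)<\Sigma(\mathbf 0)$. Thus the constant $\frac12$ in the directed part of Theorem 1 cannot be lowered.*

*Proof.* Give the two orientations of the triangle the weights $p>q\ge0$. The nonzero Laplacian eigenvalues are
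$$
\lambda=\tfrac32(p+q)-\jmath\tfrac{\sqrt3}2(p-q)
$$
and $\bar\lambda$. Every nonzero $\lambda$ with argument in $[-\frac\pi6,0)$ occurs. For real $\mu$, the two modes have the same abscissa.

Put $\theta=\tau_2/\tau_1$, $\ell=\lambda\tau_1$ and $z_0=W_0(-\ell)$, so that $\ell=-z_0e^{z_0}$. Two distinct zeros of $z+\ell e^{-z}$ with equal real parts have equal moduli, so they are conjugate. As $\ell$ is not real, $z_0$ is the only rightmost zero, and it is simple.

With $z=\tau_1s$, the characteristic equation is $\Gamma(z)=-\mu$, where $\Gamma(z)=(z/\ell+e^{-z})e^{\theta z}$. Direct computation gives
$$
\Gamma'(z_0)=-\Big(1+\frac1{z_0}\Big)e^{-(1-\theta)z_0},\qquad \frac{\Gamma''(z_0)}{\Gamma'(z_0)}=2\theta-\frac{z_0}{1+z_0}.
$$
Suppose that
$$
\operatorname{Re}\Gamma'(z_0)=0,\qquad 2\theta<\operatorname{Re}\frac{z_0}{1+z_0}. \tag{11}
$$
For small real $\mu$, local inversion of $\Gamma$ shows that the rightmost zero satisfies
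$$
\operatorname{Re}z(\mu)=\operatorname{Re}z_0+\frac{\mu^2}{2|\Gamma'(z_0)|^2}\Big(2\theta-\operatorname{Re}\frac{z_0}{1+z_0}\Big)+O(\mu^3).
$$
Both $\mu=\varepsilon$ and $\mu=-\varepsilon$ therefore move it to the left. So (11) implies $\Sigma(\mathbf C_\varepsilon)<\Sigma(\mathbf 0)$ for small $\varepsilon>0$.

For (i), take $p=1$, $q=0$ and $\tau_1=\pi/(3\sqrt3)$. Then $z_0=\jmath\pi/3$ and $\Sigma(\mathbf 0)=0$. The first condition in (11) holds for $\theta=1-\frac3\pi\arctan\frac\pi3$. The second holds because
$$
2\theta<0.46<0.52<\frac{\pi^2}{9+\pi^2}.
$$
Fix $\varepsilon$ with $\Sigma(\mathbf C_\varepsilon)<0$, and then increase $\tau_1$ slightly. The coupled network remains stable by continuity. The uncoupled network becomes unstable, since $dz_0/d\log\tau_1=z_0/(1+z_0)$ has positive real part.

For (ii), put $y_*=\frac{\pi}{2(1-\theta)}\in(\frac{5\pi}6,\pi)$. For large $x$, the intermediate value theorem gives $z_0=x+\jmath y$ with
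$$
(1-\theta)y-\operatorname{Arg}(1+1/z_0)=\tfrac\pi2,\qquad y\to y_*\ \text{ as }x\to\infty .
$$
The principal argument of $\ell=-z_0e^{z_0}$ tends to $y_*-\pi\in(-\frac\pi6,0)$, so $\ell$ is realized by a weighted triangle. By Section III-A, $z_0=W_0(-\ell)$ for large $x$. Finally, $z_0/(1+z_0)\to1>2\theta$, so (11) holds. Both abscissas are positive for small $\varepsilon$, since $x>0$. ∎

### C. Edge-dependent patterns and unequal intra-layer weights

The last two examples have $\tau_1=\tau_2=\tau$. They use the known fact that a skew-symmetric term can equalize decay rates [16].

*Edge-dependent patterns.* On the path with three agents, give the two edges the matrices
$$
\mathbf I_2\pm\frac1{\sqrt3}\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$
Identifying $\mathbb R^2$ with $\mathbb C$ gives a Laplacian with weights $1\pm\jmath/\sqrt3$ and characteristic polynomial $z(z-2)^2$. Consensus holds exactly for $\tau<\pi/4$. The uncoupled layers have nonzero eigenvalues $1$ and $3$, so they require $\tau<\pi/6$.

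*Unequal intra-layer weights.* The repeated pattern $\begin{bmatrix}1&1\\-1&3\end{bmatrix}$ has the double eigenvalue $2$, so its delay margin is $\pi/(4\lambda_{\max})$. Deleting its cross-layer entries lowers the margin to $\pi/(6\lambda_{\max})$.

## V. Conclusions

For undirected networks with a repeated pattern, equal intra-layer weights and one delay of each kind, the uncoupled layers are optimal in both convergence rate and tolerance of intra-layer delay. Any benefit from cross-layer coupling requires a departure from this structure. With three layers, one separately delayed cross-layer weight is already enough to tolerate every intra-layer delay, at the cost of high gains.

On directed graphs, the ratio $\tau_2/\tau_1=\frac12$ is sharp for the comparison of spectral abscissas. We have not determined the largest ratio at which coupling can turn an unstable directed network into one that reaches a consensus.

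## References

[1] Trinh *et al.*, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, pp. 415–419, 2018.

[2] Olfati-Saber and Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, no. 9, pp. 1520–1533, 2004.

[3] Vu, Nguyen, Pham, Nguyen, and Trinh, "Consensus seeking in diffusive multidimensional networks with a repeated interaction pattern and time-delays," arXiv:2402.15677, 2024.

[4] Fueyo, Mazanti, Boussaada, Chitour, and Niculescu, "On the pole placement of scalar linear delay systems with two delays," arXiv:2204.12821, 2022.

[5] Montanari, Barioni, Duan, and Motter, "Optimal flock formation induced by agent heterogeneity," arXiv:2504.12297, 2025.

[6] Shayer and Campbell, "Stability, bifurcation, and multistability in a system of two coupled neurons with multiple time delays," *SIAM J. Appl. Math.*, vol. 61, no. 2, pp. 673–700, 2000.

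[7] Yuan and Campbell, "Stability and synchronization of a ring of identical cells with delayed coupling," *J. Dyn. Differ. Equ.*, vol. 16, 2004.

[8] Höfener, Sethia, and Gross, "Stability of networks of delay-coupled delay oscillators," arXiv:1010.3557, 2010.

[9] Mahaffy and Busken, "Regions of stability for a linear differential equation with two rationally dependent delays," arXiv:1308.1427, 2013.

[10] Englert *et al.*, "Synchronization of chaotic networks with time-delayed couplings: An analytic study," arXiv:1101.3956, 2011.

[11] Corless, Gonnet, Hare, Jeffrey, and Knuth, "On the Lambert W function," *Adv. Comput. Math.*, vol. 5, pp. 329–359, 1996.

[12] Shinozaki and Mori, "Robust stability analysis of linear time-delay systems by Lambert W function: Some extreme point results," *Automatica*, vol. 42, no. 10, pp. 1791–1799, 2006.

[13] Rantzer, "Stability conditions for polytopes of polynomials," *IEEE Trans. Autom. Control*, vol. 37, no. 1, pp. 79–89, 1992.

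[14] Kharitonov and Zhabko, "Robust stability of time-delay systems," *IEEE Trans. Autom. Control*, vol. 39, no. 12, pp. 2388–2397, 1994.

[15] Niculescu and Michiels, "Stabilizing a chain of integrators using multiple delays," *IEEE Trans. Autom. Control*, vol. 49, no. 5, pp. 802–807, 2004.

[16] Hwang, Hwang-Ma, and Sheu, "Accelerating Gaussian diffusions," *Ann. Appl. Probab.*, vol. 3, no. 3, pp. 897–913, 1993.
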